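# Class Count Spread Maximization: NP-Hardness Below the Ratio 3.466… and a Matching Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well one can search for a feature set that scores highly under the **class count spread** measure. A set of features divides the transactions of a database into classes, and its spread is the sum, over all pairs of classes, of the absolute difference of their counts. Helman and Bhangoo proved that deciding whether a given spread can be attained is NP-complete. As in their work, feature domains here are unrestricted.

We strengthen their theorem to a sharp one. There is an explicit constant $\rho=3.466\ldots$ such that, for every fixed $\varepsilon\in(0,1]$, approximating the maximum spread within $\rho-\varepsilon$ is NP-hard, while a deterministic quasi-polynomial time algorithm approximates it within $\rho+\varepsilon$. We show also that, unless FPT = W[1], no deterministic polynomial time algorithm achieves any constant ratio. The value of $\rho$ comes from a sharp inequality for chains of partitions, whose extremal examples are produced by Huffman merging.

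## 1 Introduction

We are given a table of $T$ **transactions**, each assigning values to $D$ **features**. Once a subset $\Pi$ of the features is chosen, transactions that agree on $\Pi$ fall into one class. The task is to choose $\Pi$ so that the **spread**, the sum of the pairwise differences of the class counts, is as large as possible.

The task arises in **information prioritization**. Helman and Bhangoo [6] rank transactions, such as the records of a computer audit trail, after training on mundane data alone. They select features by means of their $\theta$-separation measures, of which the spread is the simplest. Their main theorem states that the class count spread maximization problem (CSMP) is NP-complete, and they propose greedy search, simulated annealing, and neighborhood search as remedies.

NP-completeness says nothing about how close such a search can come to the optimum. We address that question for the problem as posed in [6], with no bound on the sizes of the feature domains. Let $\xi=1.5743\ldots$ be the unique root in $(1,2)$ of $6\ln\xi=3\xi-2$, and put
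$$\rho=\frac{8\xi\,(3e^{-1/3}-2)}{3(2-\xi)^2}=3.466\ldots$$
The results are these.

1. Approximating the maximum spread within any fixed ratio below $\rho$ is NP-hard.

2. Every fixed ratio above $\rho$ is attained by a deterministic algorithm in time $(D+1)^{O(\log T)}$ times a polynomial. The constant in (1) is therefore the best possible, unless all of NP can be solved in quasi-polynomial time.

3. Unless FPT = W[1], no deterministic polynomial time algorithm attains a constant ratio, or even the ratio $T^{1/g(T)}$ for a computable, nondecreasing, unbounded function $g$.

Section 2 reviews earlier work and introduces the chains of partitions on which the analysis rests. Section 3 states the theorems, Section 4 gives the search algorithm, and Section 5 lists open questions. Notation is collected in Appendix 1, and the proofs are in Appendix 2.

## 2 Summary of Foundations

### 2.1 Earlier Results

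Helman and Liepins [7] proved NP-hardness for a feature selection criterion based on the number of singleton classes. Helman and Bhangoo [6] reduced that problem to CSMP, with and without a constraint on $|\Pi|$. Theirs is the closest earlier result, and we know of no previous approximation guarantee or constant-factor hardness for CSMP. NP-hardness is known for other feature set scores, such as the reliable fraction of information [13], but these are different objectives.

Several of our tools are borrowed.

- The distance between nested partitions used below is the unnormalized $g_3$ error of Kivinen and Mannila [11].
- Conditioning on a few variables, with entropy as the potential, follows an idea familiar from correlation rounding [3, 14].
- The NP-hardness proof starts from Label Cover [1, 2, 15]. It decodes short lists of labels in the manner of Lund and Yannakakis [12].
- The W[1]-hardness proof creates a gap by hashing, as in the work of Karthik, Laekhanukit, and Manurangsi [9] and of Karthik and Livni Navon [10].
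- The extremal chains follow Huffman's rule [8]. Foldes [5] has interpreted that rule as constructing chains of partitions.

The contributions here are the sharp chain inequality, the algorithm that exploits it, and the two reductions to CSMP.

### 2.2 Equivalence Classing and Spread

Let $P$ be a partition of an $n$-element set into $|P|=k$ classes, with counts $c_1\le\dots\le c_k$. Its spread is
$$sp(P)=\sum_{i<j}(c_j-c_i)=\sum_{i}(2i-1-k)c_i=kn-\sum_i(2k-2i+1)c_i. \tag{1}$$
A feature set $\Pi$ induces a partition $P_\Pi$ of the database $DB$, in which transactions may repeat. We write $sp(\Pi)=sp(P_\Pi)$ and $OPT=\max_\Pi sp(\Pi)$. This is the measure $M_3$ of [6] with the surrogate identically 1. As in the proof given there, each pair of nonempty classes contributes once.

The **profile** $N_P(u)$, for $u\ge0$, is the number of classes whose count exceeds $u$. We have $\int N_P=n$ and $\int N_P^2=\sum_{i,j}\min(c_i,c_j)$. By (1), therefore, $sp(P)=\Psi(N_P)$, where
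$$\Psi(N)=nN(0)-\int_0^\infty N(u)^2\,du .$$
Expanding the square gives
$$\Psi((1-\theta)N+\theta N')=(1-\theta)\Psi(N)+\theta\Psi(N')+\theta(1-\theta)\int(N-N')^2. \tag{2}$$

**Block rule.** Take $b$ disjoint copies of the set, called **blocks**, and partition each one. If $\bar N$ is the average of the $b$ profiles, the combined partition has profile $b\bar N$ and hence spread $b^2\Psi(\bar N)$. Changing the partitions of a fraction $\eta$ of the blocks changes $\Psi(\bar N)$ by at most $5\eta n^2$. Indeed, $\bar N(0)$ moves by at most $\eta n$, the function $\bar N$ moves by at most $2\eta n$ in $L^1$, and $0\le\bar N\le n$.

### 2.3 Chains

A **chain** is a sequence $P_0,\dots,P_r$ of partitions of one set, with $r\ge1$, in which each $P_i$ refines or equals $P_{i-1}$. Its **peak** is
$$M=\max_{1\le i\le r}\ \max_{0\le\theta\le1}\Psi\big((1-\theta)N_{P_{i-1}}+\theta N_{P_i}\big).$$
A **target** of the chain is a partition $Q$ such that $P_r$ refines or equals $Q$, and $|Q|\ge|P_0|$. The chain stands for the feature sets that a search visits, and the target for an optimal set that it may miss.

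**Example:** Start from $K$ singletons, with $K$ a large power of two. Merge them in pairs, then merge the pairs, and so on. After $y\le K/2$ merges the spread is $y(K-2y)\le K^2/8$, and the later passes give less. Merging half of the singletons into one class gives instead a target of spread about $K^2/4$. A chain can thus miss its target by a factor approaching 2. With unequal counts it can miss by more, and the next two lemmas determine by how much.

**Lemma 1:** Every target $Q$ of a chain with peak $M$ satisfies $sp(Q)\le\rho M$.

**Lemma 2:** For every $\rho'<\rho$ there is a chain with $|P_0|=1$ and peak $M>0$ that has a target $Q$ with $sp(Q)>\rho'M$.

When $P'$ refines $P$, let $d(P,P')$ be the number of elements left over after one largest $P'$-class is chosen inside each $P$-class. For short steps in this distance, the interpolation in the definition of the peak matters little.

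**Lemma 3:** Let $P'$ refine $P$ on an $n$-element set, with $d(P,P')\le\delta n$ and $0<\delta\le1/8$. For all $\theta\in[0,1]$,
$$\Psi((1-\theta)N_P+\theta N_{P'})\le(1+2\delta)\max\{sp(P),sp(P')\}.$$

The lemmas are proved in Appendix 2, Parts II–IV.

## 3 Approximating the Spread Measure

For $\alpha\ge1$, the gap version $\alpha$-CSMP is the following promise problem.

INSTANCE: A database of $T$ transactions over $D$ integer-valued features, and a positive integer $B$, such that either $OPT\ge B$ or $OPT<B/\alpha$.

QUESTION: Is $OPT\ge B$?

The theorem of [6] is the case $\alpha=1$.

**Theorem 1:** Fix $\varepsilon\in(0,1]$.

(*i*) $(\rho-\varepsilon)$-CSMP is NP-hard.

(*ii*) A deterministic algorithm finds a set $\Pi$ with $sp(\Pi)\ge OPT/(\rho+\varepsilon)$. Its running time is $(D+1)^{O(\varepsilon^{-1}\log T)}$ times a polynomial in the input length.

**Proof:** Appendix 2, Part V.

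**Theorem 2:** Let $g$ be a computable, nondecreasing, unbounded function on the positive integers, with positive integer values. If a deterministic polynomial time algorithm always finds a set $\Pi$ with $sp(\Pi)\ge OPT/T^{1/g(T)}$, then FPT = W[1]. The same holds with any constant in place of $T^{1/g(T)}$.

**Proof:** Appendix 2, Part VI.

**Corollary 1:** Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, the infimum of the approximation ratios attainable for CSMP in deterministic quasi-polynomial time is exactly $\rho$.

**Proof:** Appendix 2, Part VII.

**Corollary 2:** Theorem 1(*i*) and Theorem 2 remain true when the input prescribes an upper bound, a lower bound, or an exact value for $|\Pi|$.

**Proof:** Appendix 2, Part VII.

## 4 The Search Algorithm

Put $\delta=\varepsilon/8$. The algorithm of Theorem 1(*ii*) performs the following steps for every feature set $C$ with $|C|\le(\ln T)/\delta$.

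- Compute the set $F(C)$ of features $A$ with $d(P_C,P_{C\cup\{A\}})\le\delta T$. These are the features that $C$ nearly determines, and they include those of $C$.
- Starting from $C$, add the remaining features of $F(C)$ one at a time, in any order.
- Evaluate the spread of $C$ and of every set so obtained.

It returns the best set evaluated. For a suitable $C$, an optimal set lies between $C$ and $F(C)$. The search need not visit that set, but by Lemmas 1 and 3 it visits one that is worse by a factor of at most $\rho+\varepsilon$.

## 5 Future Work

Three questions remain open.

- Theorem 2 leaves room for a polynomial time algorithm with ratio $T^{\varepsilon}$, for each fixed $\varepsilon>0$. We do not know whether one exists.
- Both reductions use features with large domains. Better ratios may be attainable for binary features.
- Our results concern the spread. The approximability of the measures $M_1$ and $M_2$ of [6], and of $M_3$ with the independence surrogate, is not settled here.

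## Appendix 1: Summary of Terminology and Notation

$T$, $D$ – The numbers of transactions and of features.

$P_\Pi$ – The partition of the database induced by the feature set $\Pi$.

$|P|$, $sp(P)$, $N_P$ – The number of classes, the spread, and the profile of $P$.

$OPT$ – The largest spread of a feature set.

$\Psi$ – The extension of the spread to averages of profiles.

$M$, $Q$ – The peak and a target of a chain.

$d(P,P')$ – The distance from $P$ to its refinement $P'$.

$\rho$, $R$ – The constant $3.466\ldots$, and $R=\rho-1$.

$x_+$ – The quantity $\max(x,0)$.

## Appendix 2: Technical Details

### I. Formulae for the Constant $\rho$

For a function $f$ on $[0,1]$ with $\int f=1$, define
$$G(f)=\int_0^1(2t-1)f(t)\,dt,$$
$$H_\sigma(f)=\int_0^1\min(2t-\sigma,\sigma)f(t)\,dt=\sigma-2\int_0^\sigma(\sigma-t)f(t)\,dt.$$
Put
$$\varphi(t)=\frac{3}{2(2-t)},\qquad a(t)=\int_0^t\varphi=\frac32\ln\frac2{2-t}.$$
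For $0<\zeta<1$, let $f_\zeta$ equal $\varphi$ on $[0,\zeta]$, and equal the constant $b_\zeta=(1-a(\zeta))/(1-\zeta)$ on $(\zeta,1]$. Then $\int f_\zeta=1$, and integration gives
$$G(f_\zeta)=G_0(\zeta):=(3-\zeta)a(\zeta)-2\zeta,$$
$$H_\sigma(f_\zeta)=H_0(\sigma):=2(2-\sigma)a(\sigma)-2\sigma\qquad(\sigma\le\zeta).$$

Since $H_0'=1-2a$, the function $H_0$ increases up to $\sigma^*=2-2e^{-1/3}=0.5669\ldots$ and decreases afterward. Its maximum is
$$H^*=6e^{-1/3}-4=0.29918\ldots$$

The derivative $G_0'=\varphi-a-\frac12$ is strictly decreasing on $[0,1]$, and it vanishes at $\zeta^*=2-2/\xi\in(0.729,0.730)$. The maximum of $G_0$ is therefore
$$G^*=G_0(\zeta^*)=\frac{3(2-\xi)^2}{4\xi}=0.08631\ldots$$

Thus $\rho=H^*/G^*$, and $3.465<\rho<4$. The equation $G_0'(\zeta^*)=0$ also gives $b_{\zeta^*}=\varphi(\zeta^*)$, so that $f_{\zeta^*}=\min(\varphi,\varphi(\zeta^*))$.

### II. Proof of Lemma 1

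Let the ground set have $n$ elements, and let $P_r$ have counts $c_1\le\dots\le c_K$. If $|Q|=K$, then $Q=P_r$ and the claim is clear. Assume $|Q|<K$.

Define the nondecreasing step function $f$ to equal $Kc_i/n$ on $((i-1)/K,\,i/K]$, and put $\mu=M/(Kn)$. Then $\int f=1$ and, by (1),
$$G(f)=sp(P_r)/(Kn)\le\mu. \tag{3}$$

**Step 1: Bounding the target.** Let $k=|Q|$. Any $i$ classes of $Q$ contain $i$ distinct classes of $P_r$, so the $i$th smallest count of $Q$ is at least $c_i$. By (1),
$$sp(Q)\le kn-\sum_{i\le k}(2k-2i+1)c_i=Kn\,H_{k/K}(f).$$
Since $f$ is nondecreasing, $\frac{d}{d\sigma}H_\sigma(f)=1-2\int_0^\sigma f\ge1-2\sigma$. Setting $\sigma=\max(1/2,\,k/K)$, we obtain
$$sp(Q)\le Kn\,H_\sigma(f),\qquad |P_0|\le\sigma K,\qquad \tfrac12\le\sigma<1.$$
It remains to prove $H_\sigma(f)\le\rho\mu$.

**Step 2: Choosing a comparison function.** Recall that $R=\rho-1>2.46$. We claim that some $\zeta\in(0,1)$ satisfies

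- (A) $\zeta\le2(1-\sigma)$;
- (B) the mean of $2(t-\sigma)_+$ over $t\in[\zeta,1]$ is at most $R(1-\zeta)$;
- (C) $H_\sigma(f_\zeta)\le\rho\,G(f_\zeta)$.

For $\sigma\le2/3$, choose $\zeta$ from the table below. In each row $\sigma\le\zeta\le2(1-\sigma)$, so (A) holds and the mean in (B) equals $1+\zeta-2\sigma$.

| Range of $\sigma$ | $\zeta$ | Check of (B) | Check of (C) |
|---|---|---|---|
| $[0.5,\,0.54]$ | $0.7$ | $0.7\le2.46\cdot0.3$ | $H_0(\sigma)\le H_0(0.54)<0.2985$ and $G_0(0.7)>0.0862$ |
| $[0.54,\,0.63]$ | $\zeta^*$ | $0.65\le2.46\cdot0.27$ | $H_0(\sigma)\le H^*=\rho G^*$ |
| $[0.63,\,2/3]$ | $2/3$ | $0.41\le2.46/3$ | $H_0(\sigma)\le H_0(0.63)<0.2950$ and $G_0(2/3)>0.0857$ |

For $\sigma>2/3$, put $x=1-\sigma<1/3$ and $\zeta=2x<\sigma$. Then (A) holds, and the mean in (B) is at most $1-\zeta$. From the identity $\min(2t-\sigma,\sigma)=(2t-1)+x-2(t-\sigma)_+$ we get
$$H_\sigma(f_\zeta)=G_0(2x)+x-b_\zeta x^2.$$
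Expanding the logarithm gives
$$G_0(2x)=\frac x2-\frac{3x^2}4+\frac32\sum_{j\ge4}\frac{j-3}{j(j-1)}x^j\ \ge\ \frac x2-\frac{3x^2}4+\frac{x^4}8>0.$$
Since $R>2.46$, condition (C) follows from
$$(1.845-b_\zeta)x-0.3075x^3\le0.23. \tag{4}$$

If $x\le1/4$, then $\varphi\le1$ on $[0,\zeta]$. Hence $b_\zeta\ge1$, and (4) holds.

If $1/4<x<1/3$, then $a(1/2)<7/16$ and $\varphi\le9/8$ on $[1/2,\zeta]$, which give $b_\zeta\ge9/8$. The left side of (4) is then at most $0.72x-0.3075x^3$. This expression increases on $[0,1/3]$ and is below $0.229$ at $x=1/3$. The claim is proved.

**Step 3: Choosing weights.** Define the increasing function
$$v(t)=\rho(2t-1)-\min(2t-\sigma,\sigma)=\sigma-\rho+2Rt+2(t-\sigma)_+,$$
and let $\bar v$ be its mean over $[\zeta,1]$. On $[0,\zeta]$ put
$$Y(t)=\bar v-v(t)\ge0,\qquad W(t)=Y(t)/(2-t).$$
By (B), $Y(0)\le R(1+\zeta)+R(1-\zeta)=2R$. Also $Y(s)-Y(t)\ge2R(t-s)$ for $s\le t$. Hence $Y(s)\le2R(1-s)$, and so $W(s)\le R$. For $0\le s\le t\le\zeta$ it follows that
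$$W(s)(2+s-2t)=Y(s)-2W(s)(t-s)\ge Y(t). \tag{5}$$
Because $2+s-2t\le2-t$, inequality (5) shows also that $W$ is nonincreasing.

**Step 4: Traversing the chain.** We prove that
$$\int_0^\zeta Y\,(f-\varphi)\le R\,(\mu-G(f)). \tag{6}$$

Take $m$ blocks, each partitioned by $P_r$, and write $K'=mK$ and $n'=mn$. For $i=r,\dots,1$, convert the blocks one after another from $P_i$ to $P_{i-1}$, merging two classes at a time. Let $S_y$ be the spread after $y$ merges. At most one block is partly converted at any moment, so the block rule gives
$$S_y\le m^2M+5mn^2,\qquad S_0=m^2sp(P_r).$$
There are $m(K-|P_0|)\ge(1-\sigma)K'$ merges in all. By (A), this is at least $J=\lfloor\zeta K'/2\rfloor$.

After $y$ merges there are $K'-y$ classes. List their counts in nondecreasing order as
$$c_y(2y+1),\ \dots,\ c_y(K'+y),$$
and put $c_y(j)=0$ for $1\le j\le2y$. For $j\le K'+y$ let $\lambda_y(j)=c_y(j)-c_{y+1}(j)$.

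These numbers are nonnegative. This is clear for $j\le2y+2$. For $j=2y+2+i$, at least $i$ of the $i+2$ smallest classes survive the merge, so the new $i$th smallest count is at most the old $(i+2)$nd.

By (1), $S_y=2\sum_j j\,c_y(j)-(K'+3y+1)n'$. Conservation of the total count gives $c_{y+1}(K'+y+1)=\sum_j\lambda_y(j)$. Therefore
$$S_{y+1}-S_y=-3n'+2\sum_{j\le K'+y}(K'+y+1-j)\,\lambda_y(j). \tag{7}$$

Multiply (7) by $w_y=W(2y/K')$ and sum over $0\le y<J$. The weights are nonnegative, nonincreasing, and at most $R$. Summation by parts therefore bounds the left side by $R(\max_yS_y-S_0)$.

On the right side, discard all terms $\lambda_y(j)$ except those with $j\le2J$ and $y<j/2$. For the remaining terms, (5) with $s=2y/K'$ and $t=j/K'$ gives
$$2w_y(K'+y+1-j)\ge K'\,Y(j/K').$$
Moreover $\sum_{y<j/2}\lambda_y(j)=c_0(j)=(n'/K')f(j/K')$. Dividing by $K'n'$, we find
$$\frac1{K'}\sum_{j\le2J}Y(j/K')f(j/K')-\frac3{K'}\sum_{y<J}W(2y/K')\le R\Big(\mu-G(f)+\frac{5n}{mK}\Big).$$
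As $m\to\infty$, the two Riemann sums tend to $\int_0^\zeta Yf$ and $\frac32\int_0^\zeta W=\int_0^\zeta Y\varphi$. This proves (6).

**Step 5: Conclusion.** We have $\int vf=\rho G(f)-H_\sigma(f)$. Using (3) and then (6),
$$\rho\mu-H_\sigma(f)\ \ge\ R(\mu-G(f))+\int_0^1vf\ \ge\ \int_0^\zeta(\bar v-v)(f-f_\zeta)+\int_0^1vf.$$
Since $\int_0^1(f-f_\zeta)=0$, the last expression equals
$$\int_0^1vf_\zeta+\int_\zeta^1(v-\bar v)(f-f_\zeta).$$
The first integral is nonnegative by (C). In the second, both factors are nondecreasing on $(\zeta,1]$ and the first has mean zero. That integral is nonnegative by Chebyshev's integral inequality. Hence $H_\sigma(f)\le\rho\mu$. QED

### III. Proof of Lemma 2

We first allow positive real counts, for which (1), (2), and (7) remain valid. Let $K$ be a large power of two, and let $f^*=f_{\zeta^*}$. By Part I, $f^*$ is nondecreasing, $f^*\le\varphi$, and $3/4\le f^*\le3/2$. Divide $[0,1]$ into $K$ equal intervals. These are the classes of the finest partition, and the count of a class is the integral of $f^*$ over it. The total count is 1.

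Place the classes in a queue, from left to right. Repeatedly merge the first two and append the result, until one class remains. Read backward, these partitions form our chain.

The queue always is sorted, with its last count at most the sum of its first two. This holds initially by the bounds on $f^*$. It is preserved because the merged class is a largest one, while every remaining class is at least as large as each of the two that were merged. The process is thus Huffman's, and only the first two positions of the queue contribute to (7). Consequently, when there are $k$ classes, a merge producing a class of count $c$ raises the spread by at most $2kc-3$.

The process consists of $\log_2K$ passes over $[0,1]$, each of which doubles the interval length. Suppose a merge forms the interval $[\alpha,\beta]$, of length $w$. Just before that merge,
$$k=\frac{\alpha}{w}+\frac{2(1-\alpha)}{w}=\frac{2-\alpha}{w},$$
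and the new count satisfies $c\le w\varphi(\beta)$. The spread therefore rises by at most
$$\frac{3(2-\alpha)}{2-\beta}-3\le3w.$$
Within one pass these bounds sum to 3.

The finest partition has spread $KG(f^*)+O(1)=KG^*+O(1)$. A merge of counts $c'\le c''$ changes the profile by one on a set of measure $2c'\le1$, so the last term of (2) is at most $1/4$. Hence
$$0<M\le KG^*+O(\log K).$$

Let $Q$ keep the first $k=\lfloor\sigma^*K\rfloor$ classes, with counts $c_1,\dots,c_k$, and merge all the others into one class of count $c$. This class is a largest one, so
$$sp(Q)=\sum_{i\le k}(2i-1-k)c_i+\sum_{i\le k}(c-c_i)=KH_{\sigma^*}(f^*)+O(1)=KH^*+O(1).$$
Thus $sp(Q)>\rho'M$ for large $K$.

For fixed $K$ and a fixed merging pattern, both sides of this inequality are continuous and homogeneous of degree one in the counts. We may therefore perturb the counts to rationals and scale them to integers. QED

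### IV. Proof of Lemma 3

Write $k=|P|$, $k'=|P'|$, $\Delta=k'-k$, and $d=d(P,P')$. We may assume $\Delta>0$. Choose a largest $P'$-class inside each $P$-class, and call the other $\Delta$ classes of $P'$ **minor**. Their total count is $d$.

Split off the minor classes one at a time. Splitting off a count $c$ leaves a count $c'\ge c$. It raises the profile by one on $[0,c)$ and lowers it by one on $[c',c'+c)$. Hence $|N_P-N_{P'}|\le\Delta$ and $\int|N_P-N_{P'}|\le2d$, so
$$\int(N_P-N_{P'})^2\le2\delta n\Delta. \tag{8}$$

We next show that $sp(P)+sp(P')\ge n\Delta/2$. If a partition has $\ell$ classes, and $u$ of them have total count $z$, then comparing those $u$ classes with the rest shows that its spread is at least $|un-\ell z|$.

If $\Delta\ge2\delta k'$, apply this to the minor classes. It gives $sp(P')\ge\Delta n-k'd\ge n\Delta/2$.

Otherwise $\Delta<k'/4$. At most $\Delta$ classes of $P$ are split, so we can choose $u=k'-2\Delta\ge k'/2$ classes common to $P$ and $P'$. If $z$ is their total count, then
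$$k'sp(P)+k\,sp(P')\ge k'(un-kz)+k(k'z-un)=un\Delta.$$
Dividing by $k'$ gives the same conclusion.

In both cases $n\Delta\le4\max\{sp(P),sp(P')\}$. The lemma now follows from (2), (8), and $\theta(1-\theta)\le1/4$. QED

### V. Proof of Theorem 1

**Part (*i*).** A Label Cover instance consists of a bipartite multigraph with nonempty edge set $E$, an alphabet $\Sigma$, and a nonempty relation $\pi_e\subseteq\Sigma\times\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if the labels of its endpoints form a pair in $\pi_e$. We use the following result [1, 2, 15].

> For every $\gamma>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\gamma$ of them.

By Lemma 2, fix a chain $P_0,\dots,P_r$ on an $n$-element set $X$, with $|P_0|=1$, and a target $Q$ with $sp(Q)>(\rho-\varepsilon)M$. Fix an integer $h\ge6$ so large that
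$$sp(Q)-5n^2/h>(\rho-\varepsilon)(M+25n^2/h). \tag{9}$$
Take $\gamma=h^{-4r-3}$. Pad $\Sigma$ with labels occurring in no relation, so that $h^{2r}$ divides $|\Sigma|$. Put $\ell_i=|\Sigma|/h^{2i-1}$ for $1\le i\le r$. All of these quantities depend only on $\varepsilon$.

The database is built as follows.

1. There is one feature for each edge $e$ and each pair in $\pi_e$. The feature **proposes** that pair of labels for the endpoints of $e$.

2. A **token** is a triple consisting of an edge, one of its endpoints $u$, and a label $\alpha$. A feature **claims** the token if it proposes $\alpha$ for $u$. The edge of the feature need not be the edge of the token.

3. There is one block, a copy of $X$, for each tuple $(e,\omega_1,\dots,\omega_{\ell_1})$ of an edge and $\ell_1$ tokens. The elements of the blocks are the transactions. The number of blocks, $b=|E|(2|E||\Sigma|)^{\ell_1}$, is polynomial.

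4. The **level** of a feature on a block is the largest $i$ for which it claims one of $\omega_1,\dots,\omega_{\ell_i}$, or 0 if there is no such $i$. The feature **marks** the block if its own edge is the first coordinate $e$ of the block.

5. On an element $x$ of a block, a feature of level $i$ records the name of the block and the $P_i$-class of $x$. If it marks the block, it records also the $Q$-class of $x$. These records are encoded as integers.

Set $B=\lceil b^2(sp(Q)-5n^2/h)\rceil$.

The empty feature set has spread 0, so consider a nonempty set $\Pi$. It separates the blocks. Define the level of a block to be the largest level of a feature of $\Pi$ on it. A block of level $i$ is partitioned by $P_i$ if no feature of $\Pi$ marks it, and by the common refinement of $P_i$ and $Q$ otherwise.

Give each vertex the list of labels that $\Pi$ proposes for it. Let $L$ be the average list length at a random endpoint of a random edge. Then $\Pi$ claims a fraction $L/|\Sigma|$ of the tokens. With $p_i=L/h^{2i-1}$, a uniformly random block satisfies
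$$1-\exp(-p_i)\ \le\ \Pr\{\text{level}\ge i\}=1-(1-L/|\Sigma|)^{\ell_i}\ \le\ p_i. \tag{10}$$

*Suppose that some labeling satisfies all edges.* Let $\Pi$ contain, for each edge, the feature that agrees with this labeling. Then $L=1$, and every block is marked. By (10), all but a fraction $1/h$ of the blocks have level 0, and so are partitioned by $Q$. The block rule and the integrality of the spread give $sp(\Pi)\ge B$.

*Suppose that no labeling satisfies more than a fraction $\gamma$ of the edges.* Let $\Pi$ be any nonempty feature set. Let $i$ be the largest index with $p_i\ge h$, or 0 if there is none.

If $i=r$, then by (10) all but a fraction $1/h$ of the blocks have level $r$. These blocks are partitioned by $P_r$ whether marked or not, because $P_r$ refines $Q$.

If $i<r$, then $p_{i+1}<h$, and $p_{i+2}<1/h$ when $i+2\le r$. By (10), all but a fraction $2/h$ of the blocks have level $i$ or $i+1$. Also $p_r<h$, that is, $L<h^{2r}$.

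In this second case few blocks are marked. Call an edge **used** if $\Pi$ contains one of its features. The fraction of marked blocks equals the fraction of used edges. By Markov's inequality, at most a fraction $2/h$ of the edges have an endpoint whose list is longer than $h^{2r+1}$. Now label each vertex independently and uniformly from its list, and arbitrarily if the list is empty. Each remaining used edge is satisfied with probability at least $h^{-4r-2}$. Such edges therefore form a fraction at most $\gamma h^{4r+2}=1/h$. Hence at most a fraction $3/h$ of the blocks are marked.

In either case, all but a fraction $5/h$ of the blocks are partitioned by one of two consecutive members of the chain. The block rule and the definition of the peak give
$$sp(\Pi)\le b^2(M+25n^2/h).$$
By (9), this is less than $B/(\rho-\varepsilon)$.

**Part (*ii*).** The algorithm of Section 4 tries at most $(D+1)^{(\ln T)/\delta}$ sets $C$, and spends polynomial time on each. We bound its ratio.

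Let $\Pi^*$ be optimal. For a feature set $C$, let $\mathrm{Ent}(C)$ be the entropy, in natural units, of the $P_C$-class of a uniformly random transaction. It lies in $[0,\ln T]$. A distribution whose largest probability is $p$ has entropy at least $-\ln p\ge1-p$. Applying this inside each class of $P_C$ gives, for every feature $A$,
$$\mathrm{Ent}(C\cup\{A\})-\mathrm{Ent}(C)\ge d(P_C,P_{C\cup\{A\}})/T.$$

Start with $C=\emptyset$. As long as some feature of $\Pi^*$ lies outside $F(C)$, add it to $C$. Each addition raises the entropy by more than $\delta$. We therefore stop at a set $C$ that the algorithm tries, and
$$C\subseteq\Pi^*\subseteq F(C).$$

The sets evaluated for this $C$ induce a chain from $P_C$ to $P_{F(C)}$, where we repeat $P_C$ if $F(C)=C$. The partition $P_{\Pi^*}$ is a target of this chain.

For any feature set $C'$, the number $d(P_{C'},P_{C'\cup\{A\}})$ is the fewest transactions whose removal makes $A$ constant on every class of $P_{C'}$. It cannot grow when $C'$ grows. Every step of the chain consequently has distance at most $\delta T$.

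If $\Pi$ is the set returned, Lemmas 1 and 3 now give
$$OPT\le\rho M\le\rho(1+2\delta)\,sp(\Pi)\le(\rho+\varepsilon)\,sp(\Pi).$$
QED

### VI. Proof of Theorem 2

In Multicolored Clique we are given a graph whose $\nu$ vertices are divided into classes $V_1,\dots,V_k$, with $k\ge2$. We ask whether some clique has one vertex in each class. The problem is W[1]-complete with parameter $k$ [4, Chapter 13].

Put $t=\binom k2$ and $m=t(k+1)+k$. We may assume that $\nu>16^{2m}$ and $g(\nu)\ge4m$. Otherwise $\nu$ is bounded by a computable function of $k$, and exhaustive search suffices. Let $s$ be the largest power of two with $s^m\le\nu$, and put $q=s^{k+1}$. Write $[s]$ for $\{0,\dots,s-1\}$.

Identify the vertices with distinct elements of a field $\mathbb F$ of characteristic two, where $\nu\le|\mathbb F|<2\nu$. For $u\in\mathbb F$, let $h_u(x)\in[s]$ consist of the first $\log_2s$ bits of $ux$ in a fixed basis. If $x\ne x'$ and $u$ is uniform, then $u(x-x')$ is uniform. Hence $h_u(x)=h_u(x')$ for exactly a fraction $1/s$ of the elements $u$.

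The transactions are the tuples
$$(z,u,\beta,c)\in[q]^t\times\mathbb F\times[s]^k\times\{0,1\},$$
where the coordinates of $z$ are indexed by the pairs $i<j$. Thus $T=2|\mathbb F|s^m$, and $\nu\le T\le4\nu^2$.

There is one feature for each edge $xy$ with $x\in V_i$, $y\in V_j$, and $i<j$. It records $z_{ij}$, $u$, and $\beta$. It records $c$ as well, unless $h_u(x)=\beta_i$ and $h_u(y)=\beta_j$.

If $\Pi$ contains no edge for some pair $i<j$, then every class has count at least $q$. By (1), $sp(\Pi)\le T^2/q$.

Otherwise $\Pi$ determines $(z,u,\beta)$, and every class has count 1 or 2. Let $\alpha$ be the fraction of pairs $(u,\beta)$ for which no feature of $\Pi$ records $c$. There are $\alpha T/2$ classes of count 2 and $(1-\alpha)T$ classes of count 1, so
$$sp(\Pi)=\alpha(1-\alpha)T^2/2.$$

If a multicolored clique exists, its $t$ edges give $\alpha=s^{-k}\le1/2$. Hence $OPT\ge(s/4)\,T^2/q$.

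If none exists, then any $\Pi$ with an edge for every pair has two distinct endpoints $x,x'$ in one class $V_i$. A pair $(u,\beta)$ counted by $\alpha$ must satisfy $h_u(x)=h_u(x')$. Moreover $u$ determines $\beta$, because every class contains an endpoint. Thus $\alpha\le s^{-k-1}=1/q$, and $OPT\le T^2/q$.

Finally,
$$T^{1/g(T)}\le(4\nu^2)^{1/(4m)}\le2\nu^{1/(2m)}<\nu^{1/m}/8<s/4.$$
The assumed algorithm therefore returns a spread above $T^2/q$ exactly when the clique exists, and Multicolored Clique is in FPT. For a constant ratio, drop the condition on $g(\nu)$ and require instead that $\nu^{1/m}/8$ exceed the constant. QED

### VII. Proofs of the Corollaries

**Corollary 1.** Theorem 1(*ii*) attains every ratio above $\rho$ in quasi-polynomial time. A quasi-polynomial time algorithm with a ratio below $\rho$, composed with the polynomial time reduction of Theorem 1(*i*), would solve every problem of NP in quasi-polynomial time. QED

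**Corollary 2.** The feature sets exhibited in the positive cases of the two reductions have cardinalities $|E|$ and $\binom k2$, which are known in advance. Prescribe these values in the constraint. The bounds in the negative cases hold for all feature sets, and so are unaffected. QED
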